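# Which Weights Are Needed for Covariate Shift Adaptation? Exact Rates for Weighted Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the error of kernel ridge regression under covariate shift depends on the weights given to the training points. Gogolashvili et al. (2023) bounded this error for generic weights, assuming bounds on all their moments and a comparison condition between covariance operators. Under the same assumptions we prove a faster rate, which is minimax optimal including its logarithm. We then keep a single moment of the density ratio, drop the comparison condition, and compute the worst-case error up to constants for every concave weighting rule and every level of misspecification. It follows that weighting is needed even for well-specified models. For a density ratio of finite variance, a rule is then rate-optimal if and only if it is proportional to the ratio, up to constants, on an explicit interval.

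**Keywords:** covariate shift, importance weighting, kernel ridge regression, model misspecification, minimax rates

## 1. Introduction

Under *covariate shift*, a predictor is trained on inputs from one distribution and evaluated on inputs from another, while the law of the output given the input stays fixed. The classical remedy is *importance weighting (IW)*, which multiplies each training loss by the ratio $w$ of the test density to the training density.

Large weights inflate the variance, so $w$ is usually transformed before use. It may be flattened to $w^\gamma$ (Shimodaira, 2000), clipped, replaced by a relative ratio (Yamada et al., 2013), or ignored. We ask what each choice costs for kernel ridge regression (KRR).

### 1.1 Weighted Kernel Methods for Covariate Shift Adaptation

All rates in this section refer to the squared test error. The exponents $r\in[1/2,1]$ and $s\in[0,1]$ measure the smoothness of the target and the capacity of the kernel, and $q$ measures the tail of the weights.

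Our starting point is the main theorem of Gogolashvili et al. (2023, Section 5.1). Under a Bernstein condition on the weights, it shows that weighted KRR approaches a weight-dependent projection of the regression function at the rate $n^{-2r/(2r+s+q(1-s))}$. A comparison condition between two covariance operators transfers the bound to the test distribution. The same paper obtains $n^{-2r/(2r+s)+\xi}$, for any $\xi>0$, by clipping the IW function. It concludes that IW matters for misspecified models and may be dispensable otherwise.

Fan et al. (2025) extend the clipped rate to spectral algorithms, and obtain capacity-independent rates without clipping. Liu and Guo (2025) allow rougher regression functions, and Liu et al. (2026) estimate an unbounded ratio from data. Hou and Xia (2026) build confidence sets from clipped weights. Chen et al. (2024) study reweighting in high dimensions.

For well-specified models, Ma et al. (2023) prove that unweighted KRR is nearly optimal when $w$ is bounded. When $w$ only has finite variance, they obtain nearly optimal rates by clipping, provided that the kernel has uniformly bounded eigenfunctions. In that setting Feng et al. (2023) bound the error of the unweighted estimator by $(\log n/n)^{1/(3+s)}$. For a bounded ratio, Amortila et al. (2024) show that covariate shift amplifies the effect of misspecification on least squares.

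For unbounded $w$, these comparisons between weightings rest on upper bounds. They leave open whether a slow rate belongs to the weighting or to its analysis.

### 1.2 Contributions

We first improve the theorem of Gogolashvili et al. under its own assumptions and for the same predictor. The rate becomes $(\log n/n)^{2r/(2r+s)}$ (Theorem 1), which is also faster than the rates above for clipped weights. For $s<1$, no estimator can improve on it, even in the logarithm (Theorem 2).

Our main result is a two-sided version of their theorem (Theorem 3). It assumes one moment of $w$, of any positive order under the test distribution, and no comparison condition. It gives the worst-case error up to constants that do not depend on the weighting rule, the regularization parameter or the level of misspecification. From it we obtain:

- the minimax rate at every level of misspecification (Corollary 4);
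- the exact rate of the weights $w^\gamma$ for every $\gamma\in[0,1]$, which shows that unweighted KRR loses a power of $n$ whenever $s>0$, even for well-specified models (Corollary 5);
- a characterization of all rate-optimal rules for well-specified models and finite-variance ratios (Corollary 6).

The proof of Theorem 1 follows the operator method of Caponnetto and De Vito (2007), with a sharper moment estimate. The upper bound in Theorem 3 uses exchangeability, the Sherman–Morrison formula and trace concavity, as in Mourtada and Rosasco (2022). It also uses a regularized comparison of covariance operators, as in Wang (2023). We add a rearrangement inequality for the hat matrix and self-bounding inequalities for the two bias terms.

Sections 2 and 3 fix the setting, and Sections 4 and 5 state the results. The proofs are in the appendices.

### 1.3 Basic Notation

We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and $x_+=\max(x,0)$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the constants in the assumptions and on the confidence parameter $\delta$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

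## 2. Learning under Covariate Shift

Let $P$ and $Q$ be the training and test input distributions on a measurable space $X$. We assume $Q\ll P$ and that the IW function $w=dQ/dP$ is known. The data $(x_i,y_i)_{i=1}^n$ are i.i.d., with $x_i\sim P$ and $y_i\sim\rho(\cdot\mid x_i)$. Outputs satisfy $|y|\le M$, and $f_\rho(x)=\int y\,d\rho(y\mid x)$ is the regression function.

## 3. Weighted Kernel Ridge Regression

Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Put $K_x=K(\cdot,x)$. The test covariance operator and its effective dimension are
$$T=\int K_x\otimes K_x\,dQ(x),\qquad \mathcal N(\lambda)=\operatorname{Tr}\big[T(T+\lambda)^{-1}\big].$$
For a weighting function $v\ge0$ and $\lambda>0$, the predictor is
$$f^v_{\mathbf z,\lambda}=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1n\sum_{i=1}^nv(x_i)(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2 .$$
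The target is the projection $f_{\mathcal H}=\operatorname{argmin}_{f\in\mathcal H}\|f-f_\rho\|_Q$. It satisfies
$$\int(f_\rho-f_{\mathcal H})f\,dQ=0\qquad\text{for all }f\in\mathcal H.\tag{1}$$

## 4. Convergence under the Bernstein Moment Condition

### 4.1 Assumptions

The following conditions are those of Gogolashvili et al. (2023).

**Assumption 1 (smoothness).** The projection $f_{\mathcal H}$ exists and is unique. Moreover $f_{\mathcal H}=T^{r-1/2}g$ with $\|g\|_{\mathcal H}\le R$, for some $r\in[1/2,1]$ and $R>0$.

**Assumption 2 (effective dimension).** For some $s\in[0,1]$ and $E_s\ge1$, we have $\mathcal N(\lambda)\le E_s^2\lambda^{-s}$ for all $\lambda\in(0,1]$.

**Assumption 3 (all moments).** For some $q\in(0,1]$, some $W,\sigma>0$ and all integers $j\ge1$,
$$\Big(\int w^{j/q}dQ\Big)^q\le\tfrac12(j+1)!\,W^{j-1}\sigma^2 .$$

We omit the case $q=0$ of bounded weights, where the known rate is already optimal.

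### 4.2 Convergence Rates

**Theorem 1.** *Suppose that $f_{\mathcal H}$ exists, and let $v=dQ'/dP$ for a probability measure $Q'$. Suppose that Assumptions 1–3 hold with $(Q',v)$ in place of $(Q,w)$, and let $T'$ and $f'_{\mathcal H}$ be the corresponding operator and projection. There is $C_0\ge1$, depending only on $W,\sigma,E_s$, with the following property. If $\delta\in(0,1)$, $\lambda\in(0,1]$, $\|T(T'+\lambda)^{-1}\|\le G$ and*
$$n\lambda^{2r+s}\ge C_0\big(1+(1-s)\log(1/\lambda)\big)\log(4/\delta),\tag{2}$$
*then with probability at least $1-\delta$,*
$$\|f^v_{\mathbf z,\lambda}-f_{\mathcal H}\|_Q\le G^{1/2}(M+3R)\lambda^r+\|f'_{\mathcal H}-f_{\mathcal H}\|_Q .$$

Condition (2) holds for $\lambda^{2r+s}=C_0(1+(1-s)\log n)\log(4/\delta)/n$ once this is at most $1$, since then $\lambda\ge1/n$. For $v=w$ we may take $G=1$, and the last term vanishes. The squared error is then $O((\log n/n)^{2r/(2r+s)})$, with no logarithm if $s=1$. This is optimal.

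**Theorem 2.** *Let $s<1$, $W\ge1$ and $\sigma>1$. For all large $n$ and every estimator $\hat f$, even one that knows $K$, $P$ and $Q$, some problem satisfying Assumptions 1–3 has*
$$\|\hat f-f_{\mathcal H}\|_Q^2\gtrsim(\log n/n)^{2r/(2r+s)}$$
*with probability at least $1/7$.*

## 5. Convergence using a Generic Weighting Rule

Theorem 1 keeps three limitations of the theorem it improves. It needs all moments, the constant $G$ may blow up as $\lambda\to0$, and the term $\|f'_{\mathcal H}-f_{\mathcal H}\|_Q$ is not evaluated. We now remove all three for weights that are functions of $w$.

### 5.1 Assumptions

**Assumption 4 (one moment).** For some $q\in(0,\infty)$ and $\Omega>1$, we have $\int w^{1/q}dQ\le\Omega$.

For $q\le1$ this is the case $j=1$ of Assumption 3. For $q>1$ it allows $w$ to have infinite variance under $P$.

**The class of problems.** For $\varepsilon\in[0,1]$, let $\mathcal P(\varepsilon)$ consist of all problems $(X,K,P,Q,\rho)$ that satisfy Assumptions 1, 2 and 4 with given constants, together with
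$$|f_\rho-f_{\mathcal H}|\le\varepsilon(M+R)\qquad P\text{-almost everywhere.}$$
The case $\varepsilon=0$ is well specified. The case $\varepsilon=1$ imposes nothing, since $\|f_{\mathcal H}\|_\infty\le R$.

**Weighting rules.** A *rule* is a continuous nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ such that $\psi(1)=1$ and $\theta(u):=\psi(u)/u$ is nonincreasing. It defines the weights $v=\psi(w)$ and may depend on $n$. The normalization $\psi(1)=1$ only rescales $\lambda$. All normalized continuous concave functions are rules, including the uniform, exact, flattened, clipped and relative weightings.

For fixed $\delta$, the worst-case error of a rule is
$$\mathcal R_n(\psi,\lambda,\varepsilon)=\inf\Big\{a:\ \sup_{\mathcal P(\varepsilon)}\Pr\big(\|f^{\psi(w)}_{\mathbf z,\lambda}-f_{\mathcal H}\|_Q^2>a\big)\le\delta\Big\}.$$

### 5.2 Two-Sided Generalization Bound

We first explain the quantities in the bound. Up to constants, the region where $w\approx u$ has training mass at most $p(u)$ and test mass at most $m(u)$, and the sample rarely contains a ratio above $\tau$, where
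$$p(u)=\min(1,u^{-1-1/q}),\qquad m(u)=u\,p(u),\qquad\tau=n^{q/(1+q)} .$$
On that region the rule multiplies the test loss by $\theta(u)$. The regularization felt there is therefore
$$\lambda_u=\lambda/\theta(u).$$
For $\lambda\in(0,1]$, let $D\ge1$ be the unique solution of $\lambda_D=m(D)$, and put
$$\eta=\lambda_D=D^{-1/q},\qquad G_\lambda=\eta/\lambda\ge1 .$$
The contributions of level $u$ to the variance and to the misspecification bias are described by
$$V(u)=u\min\Big\{\lambda_u^{-s},\ \frac{m(u)}{\lambda_u},\ \frac{\eta\,m(u)}{\lambda_u^2}\Big\},\qquad B(u)=\frac{(\psi(u)-u)^2p(u)^2}{\psi(u)p(u)+\lambda}.$$
Set
$$\mathcal V=\sup_{1\le u\le\max(\tau,D)}V(u),\qquad\mathcal B=\min\Big\{1,\sup_{0\le u\le\tau}B(u)\Big\}.$$
We call $\lambda\in(0,1]$ *admissible* if $\mathcal V\le n\eta$.

**Theorem 3.** *There is $\delta_0>0$, depending only on $q$ and $\Omega$, such that the following holds for each fixed $\delta\in(0,\delta_0]$. For all $n\ge1$, all $\varepsilon\in[0,1]$, all rules $\psi$ and all admissible $\lambda$,*
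$$\mathcal R_n(\psi,\lambda,\varepsilon)\ \asymp\ \Phi(\lambda):=\eta^{2r}+\frac{\mathcal V}{n}+\varepsilon^2G_\lambda\mathcal B .\tag{3}$$
*Other values of $\lambda$ do not help:*
$$\inf_{\lambda>0}\mathcal R_n(\psi,\lambda,\varepsilon)\ \asymp\ \inf_{\lambda\text{ admissible}}\Phi(\lambda).\tag{4}$$

Three points deserve comment.

- Smoothness and capacity are assumed only for the test distribution. The projection under the reweighted training distribution need not exist.
- The computed quantity $G_\lambda$ replaces the assumed constant $G$. The last term of (3) replaces $\|f'_{\mathcal H}-f_{\mathcal H}\|_Q^2$, and it vanishes for $\psi(u)=u$.
- The upper bound holds for every problem in the class and every fixed $\delta\in(0,1)$. The lower bound is a worst case over the class, kernel included. Extra structure, such as the bounded eigenfunctions of Ma et al. (2023), can give faster rates.

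### 5.3 Convergence Rates for Specific Weighting Rules

Fix $\delta\le\delta_0$. Let $A=q+s(1-q)_+$ and
$$\eta_n=\begin{cases}n^{-1/(2r+A)},&q\le1,\\[2pt]\max\Big\{n^{-1/(2r+q)},\ (\varepsilon^{q-1}/n)^{\frac{2}{(1+q)(2r+1)}}\Big\},&q>1.\end{cases}$$

#### 5.3.1 Clipped Weights

**Corollary 4.** *The minimax rate over $\mathcal P(\varepsilon)$ is $\eta_n^{2r}$, in the following sense.*

1. *For every estimator, even one that knows $K$, $P$ and $Q$, some problem in $\mathcal P(\varepsilon)$ has squared error $\gtrsim\eta_n^{2r}$ with probability at least $1/7$.*
2. *The rule $\psi(u)=\min(u,U)$ with $U=\eta_n^{-q}\max(1,\varepsilon\eta_n^{1/2-r})^q$ has $\mathcal R_n(\psi,\eta_n,\varepsilon)\lesssim\eta_n^{2r}$.*

For $q\le1$, the exponent that Gogolashvili et al. derived from all the inequalities in Assumption 3 is thus the minimax exponent under the first one alone. For $q>1$, misspecification slows the rate exactly when $\varepsilon\gg n^{-(r-1/2)/(2r+q)}$.

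#### 5.3.2 Uniform, Flattened and Exact Weights

**Corollary 5.** *Let $\psi(u)=u^\gamma$ with $\gamma\in[0,1]$. Put $k=q(1-\gamma)$ and*
$$\frac1\beta=2r+q+\frac{s\,(1-\gamma q)_+}{1+k(1-s)}+\frac{(2r-1)\big((2\gamma-1)q-1\big)_+}{2(1+k)} .$$
*Then, with constants that also depend on $\gamma$,*
$$\inf_{\lambda>0}\mathcal R_n(\psi,\lambda,\varepsilon)\asymp n^{-2r\beta}+\mathbf 1_{\{\gamma<1\}}\,\varepsilon^{4r/(2r+k)} .$$

Comparison with Corollary 4 gives the following conclusions.

- **Uniform weights** have $1/\beta=2r+q+s/(1+q(1-s))$. They lose a power of $n$ whenever $s>0$, even if $\varepsilon=0$. For $q=1$, $r=1/2$ and $\varepsilon=0$, their exact rate is $n^{-(2-s)/(4-s)}$, against the minimax rate $n^{-1/2}$. For the squared loss, this also improves the upper bound of Feng et al. (2023).
- **Exact weights** are optimal for every $\varepsilon$ if $q\le1$, and for every $q$ if $\varepsilon=1$. At a fixed confidence level they need no clipping in these cases.
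- **Flattening** can beat both. If $q>1$, $r>1/2$, $s>0$ and $\varepsilon=0$, the optimal exponents are exactly $1/q\le\gamma\le(1+q)/(2q)$.

#### 5.3.3 All Rate-Optimal Rules

**Corollary 6.** *Let $q\le1$, $t_1=\eta_n^{-q(1-s)}$ and $t_2=\eta_n^{-q}$. A sequence of rules satisfies $\inf_\lambda\mathcal R_n(\psi_n,\lambda,0)=O(\eta_n^{2r})$ if and only if*
$$\frac{\psi_n(t_1)}{t_1}=O\Big(\frac{\psi_n(t_2)}{t_2}\Big).$$

Since $\psi_n(u)/u$ is monotone, the condition says that the weights are proportional to $w$, up to constant factors, where $t_1\le w\le t_2$. The behaviour of the rule elsewhere does not affect the rate. The reason is that the variance is governed by the regularization felt at level $t_1$, and the bias by that felt at level $t_2$. A single $\lambda$ must serve both.

## 6. Conclusion

Under the Bernstein condition, plain IW-KRR attains the minimax rate. Under one moment, formula (3) gives the worst-case cost of each weighting rule. It shows that IW has two functions in KRR: it selects the correct projection, and it equalizes the regularization across regions with different density ratios. The second function matters even for well-specified models.

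We have assumed that $w$ is known and have tuned $\lambda$ using the parameters of the class. Theorem 3 also treats the confidence level as fixed. Two-sided bounds without these restrictions are left for future work.

## Appendix A. Auxiliary Results

For $\mu\ge0$ and $\eta>0$ we have $\mu^{r-1/2}(\mu+\eta)^{-1/2}\le\eta^{r-1}$. Hence Assumption 1 gives
$$\|(T+\eta)^{-1/2}f_{\mathcal H}\|_{\mathcal H}\le R\eta^{r-1}.\tag{5}$$
Assumption 4 gives $\int p(w)^{-1}dP\le1+\Omega$. So for every measurable $F\ge0$,
$$\int F(w)\,dP\le(1+\Omega)\sup_{u\ge0}F(u)p(u).\tag{6}$$

Every rule satisfies $\min(1,u)\le\psi(u)\le\max(1,u)$. The map $u\mapsto\lambda_u$ is nondecreasing, and $\lambda_{cu}\le c\lambda_u$ for $c\ge1$. On $[1,\infty)$ the function $\psi p=\theta m$ decreases strictly and continuously from $1$ to $0$, and it equals $\lambda$ at $D$. Thus $D$, $\eta$ and $\mathcal V$ are continuous in $\lambda$.

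Let $t\in[1,D]$ be the unique solution of $m(t)=\lambda_t^{1-s}$. It exists because $m(1)\ge\lambda^{1-s}$ and $m(D)\le\eta^{1-s}$. Comparing the three terms that define $V$ gives
$$V(u)=\begin{cases}u\lambda_u^{-s},&1\le u\le t,\\ u\,m(u)/\lambda_u,&t\le u\le D,\\ \eta\,\psi(u)^2p(u)/\lambda^2,&u\ge D.\end{cases}\tag{7}$$
In particular $V(D)=D$. An admissible $\lambda$ therefore has $D\le nD^{-1/q}$. Since $p(\tau)=1/n$, this yields
$$D\le\tau,\qquad\psi(\tau)\le n\lambda.\tag{8}$$

We also use the following form of Bernstein's inequality.

**Proposition 7** (Pinelis and Sakhanenko, 1986)**.** *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. in a separable Hilbert space, with $\mathbb E\|\xi-\mathbb E\xi\|^j\le\frac12j!\,\varsigma^2L^{j-2}$ for all integers $j\ge2$. With probability at least $1-\delta$,*
$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi\Big\|\le\frac{2L\log(2/\delta)}n+\varsigma\sqrt{\frac{2\log(2/\delta)}n}.$$

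## Appendix B. Proof of Theorem 1

**Bounding the moments.** Jensen's inequality and Assumption 3 give $\int v^jdQ'\le\frac12(j+1)!W^{j-1}\sigma^2$. Therefore
$$\int ve^{v/(2W)}dQ'\le\frac{\sigma^2}2\sum_{i\ge0}(i+1)(i+2)2^{-i}=8\sigma^2 .$$
Put $\ell=1+(1-s)\log(1/\lambda)$, $a=4W\ell$ and $\tilde K_x=(T'+\lambda)^{-1/2}K_x$. Then $\|\tilde K_x\|^2\le1/\lambda$ and $\int\|\tilde K_x\|^2dQ'\le E_s^2\lambda^{-s}$. Where $v>a$, we have for $j\ge1$
$$v^j\le v\,(j-1)!\,(4W)^{j-1}e^{v/(4W)}e^{(v-a)/(4W)}\le(j-1)!\,a^{j-1}\lambda^{1-s}\,ve^{v/(2W)} .$$
Splitting the integral at $v=a$ gives
$$\int v^j\|\tilde K_x\|^2dQ'\le(j-1)!\,a^{j-1}\lambda^{-s}(E_s^2a+8\sigma^2).$$

Let $\xi$ be any Hilbert-valued function of a training pair with $\|\xi\|\le v(x)\|\tilde K_x\|$. For $j\ge2$,
$$\mathbb E\|\xi-\mathbb E\xi\|^j\le2^j\lambda^{-(j-2)/2}\int v^{j-1}\|\tilde K_x\|^2dQ' .$$
So Proposition 7 applies with $L=2a/\sqrt\lambda$ and $\varsigma^2=4\lambda^{-s}(E_s^2a+8\sigma^2)$. By (2), with probability at least $1-\delta/2$ the sample mean of $\xi$ deviates from $\mathbb E\xi$ by at most
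$$\frac{16W}{C_0}\lambda^{2r+s-1/2}+\Big(\frac{32WE_s^2+64\sigma^2}{C_0}\Big)^{1/2}\lambda^r .$$
This is at most $\lambda^r/2$ for large $C_0$, because $r\ge1/2$.

**Combining the bounds.** Let
$$\hat T=\frac1n\sum_iv(x_i)K_{x_i}\otimes K_{x_i},\qquad\hat g=\frac1n\sum_iv(x_i)(y_i-f'_{\mathcal H}(x_i))K_{x_i}.$$
Apply the deviation bound to $v(x)(y-f'_{\mathcal H}(x))\tilde K_x/(M+R)$, which is centered by (1) for $Q'$. Apply it also to the Hilbert–Schmidt operator $\sqrt\lambda\,v(x)\tilde K_x\otimes\tilde K_x$. With probability at least $1-\delta$ we obtain
$$\|(T'+\lambda)^{-1/2}\hat g\|_{\mathcal H}\le\tfrac12(M+R)\lambda^r,\qquad\hat T+\lambda\succeq\tfrac12(T'+\lambda).$$
Since $f^v_{\mathbf z,\lambda}-f'_{\mathcal H}=(\hat T+\lambda)^{-1}(\hat g-\lambda f'_{\mathcal H})$, inequality (5) for $T'$ yields
$$\|(T'+\lambda)^{1/2}(f^v_{\mathbf z,\lambda}-f'_{\mathcal H})\|_{\mathcal H}\le(M+3R)\lambda^r .$$
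Finally, $\|T^{1/2}(T'+\lambda)^{-1/2}\|^2$ is the spectral radius of $T(T'+\lambda)^{-1}$, so it is at most $G$. The identity $\|f\|_Q=\|T^{1/2}f\|_{\mathcal H}$ and the triangle inequality finish the proof. ∎

## Appendix C. The Upper Bound in Theorem 3

### C.1 A Bound in Expectation for Bounded Rules

Define $\bar{\mathcal V}=\sup_{u\ge1}V(u)$ and $\bar{\mathcal B}=\min\{1,\sup_{u\ge0}B(u)\}$.

**Proposition 8.** *Let $\kappa\ge1$ and $\lambda\in(0,1]$. Let $\psi$ be a rule with $\psi\le\kappa n\lambda$ and $\bar{\mathcal V}\le\kappa^2n\eta$. For every problem in $\mathcal P(\varepsilon)$, with a constant that also depends on $\kappa$,*
$$\mathbb E\|f^{\psi(w)}_{\mathbf z,\lambda}-f_{\mathcal H}\|_Q^2\lesssim\eta^{2r}+\bar{\mathcal V}/n+\varepsilon^2G_\lambda\bar{\mathcal B}.$$

*Proof.* Let $v=\psi(w)$ and $\|f\|_*^2=\int vf^2dP+\lambda\|f\|_{\mathcal H}^2$. We have $w\le G_\lambda v$ on $\{w\le D\}$, and $Q(w>D)\le\Omega\eta$. Hence
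$$\|(T+\eta)^{1/2}f\|_{\mathcal H}^2=\|f\|_Q^2+\eta\|f\|_{\mathcal H}^2\le(1+\Omega)G_\lambda\|f\|_*^2 .\tag{9}$$

**Adding one point.** Draw $x_0\sim P$ independently of the data. Write $\Delta=f_\rho-f_{\mathcal H}$, and let $w_i,v_i,\Delta_i,K_i$ denote the values at $x_i$. Define
$$\Sigma=n\lambda+\sum_{i=1}^nv_iK_i\otimes K_i,\qquad\Sigma_+=\Sigma+v_0K_0\otimes K_0 .$$
The hat matrix $H_{ij}=\sqrt{v_iv_j}\langle K_i,\Sigma_+^{-1}K_j\rangle$, $0\le i,j\le n$, satisfies $0\preceq H\preceq I$. Put $h=H_{00}$ and $\chi=v_0\langle K_0,\Sigma^{-1}K_0\rangle$, so that $\chi\le v_0/(n\lambda)\le\kappa$. The Sherman–Morrison formula gives
$$\Sigma^{-1}K_0=(1+\chi)\Sigma_+^{-1}K_0,\qquad h=\frac{\chi}{1+\chi}\le\frac{v_0}{v_0+n\lambda}.\tag{10}$$
The operator $\Sigma_+$ is symmetric in the exchangeable points $x_0,\dots,x_n$.

**Decomposing the error.** We have $f^v_{\mathbf z,\lambda}-f_{\mathcal H}=-b+\nu+e$, where
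$$b=n\lambda\Sigma^{-1}f_{\mathcal H},\quad\nu=\Sigma^{-1}\sum_{j=1}^nv_j(y_j-f_\rho(x_j))K_j,\quad e=\Sigma^{-1}\sum_{j=1}^nv_j\Delta_jK_j .$$

**Bounding $b$.** Let $b_+=n\lambda\Sigma_+^{-1}f_{\mathcal H}$. By (10), exchangeability and $\Sigma_+\succeq\Sigma$,
$$\mathbb E[v_0b(x_0)^2]\lesssim\mathbb E[v_0b_+(x_0)^2]\le\frac{\mathbb E\langle b_+,\Sigma_+b_+\rangle}{n+1}\le\lambda\,\mathbb E\langle f_{\mathcal H},b\rangle .$$
Also $\lambda\|b\|_{\mathcal H}^2\le\langle b,\Sigma b\rangle/n=\lambda\langle f_{\mathcal H},b\rangle$. Let $I_b=\mathbb E\|(T+\eta)^{1/2}b\|_{\mathcal H}^2$, which is finite. Then (9) and (5) give
$$I_b\lesssim\eta\,\mathbb E\langle f_{\mathcal H},b\rangle\le R\eta^rI_b^{1/2}.$$
Thus $\mathbb E\|b\|_Q^2\le I_b\lesssim\eta^{2r}$.

**Bounding the weighted leverage.** We claim that
$$\Gamma:=\mathbb E[\min(w_0,G_\lambda v_0)\,h]\lesssim\bar{\mathcal V}/n.\tag{11}$$
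Let $Y=\sum_{i=0}^n\mathbf 1_{\{w_i\le t\}}w_iK_i\otimes K_i$. Then $\Sigma_+\succeq\theta(t)(Y+n\lambda_t)$ and $\mathbb EY\preceq(n+1)T$. The map $Y\mapsto\operatorname{Tr}[Y(Y+n\lambda_t)^{-1}]$ is concave and monotone, and $\lambda_t\le1$. Therefore
$$\mathbb E[w_0h\mathbf 1_{\{w_0\le t\}}]\le\frac{\psi(t)}{n+1}\mathbb E\operatorname{Tr}[Y\Sigma_+^{-1}]\le\frac t{n+1}\,\mathcal N\Big(\frac{n\lambda_t}{n+1}\Big)\le\frac{E_s^2V(t)}n .$$
On $\{w_0>t\}$ we use $h\le v_0/(n\lambda)$ and (6). By (7),
$$\min(u,G_\lambda\psi(u))\,\psi(u)p(u)/\lambda=V(u)\qquad(u\ge t),$$
so this part contributes at most $(1+\Omega)\bar{\mathcal V}/n$. This proves (11).

**Bounding $\nu$.** Given the inputs, the second moment of $\nu(x)$ is at most
$$M^2\sum_{j=1}^nv_j^2\langle K_x,\Sigma^{-1}K_j\rangle^2.\tag{12}$$
Put $a_i=\min(1/\theta(w_i),G_\lambda)$, with $a_i=0$ if $w_i=0$. Then $a_iv_i=\min(w_i,G_\lambda v_i)$, which equals $w_i$ when $w_i\le D$. By (12), (10) and exchangeability,
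$$\mathbb E\int_{w\le D}\nu^2dQ\lesssim\mathbb E\sum_{j=1}^na_0v_jH_{0j}^2\le\frac1{n+1}\mathbb E\sum_{i,j=0}^na_iv_jH_{ij}^2 .$$
Both $a_i$ and $v_i$ are nondecreasing functions of $w_i$, so $a_iv_j+a_jv_i\le a_iv_i+a_jv_j$. Since $H$ is symmetric and $H^2\preceq H$,
$$\sum_{i,j}a_iv_jH_{ij}^2\le\sum_ia_iv_i(H^2)_{ii}\le\sum_ia_iv_iH_{ii}.$$
Hence $\mathbb E\int_{w\le D}\nu^2dQ\lesssim\Gamma$.

For the remaining test points, split the sum (12) according to whether $w_j\le D$. Using (6) and (7), we get for every $x$
$$\mathbb E\,\nu(x)^2\lesssim\frac{\psi(D)}{n\lambda}+\frac1{n\lambda^2}\int_{w>D}v^2dP\lesssim\frac{D+\bar{\mathcal V}}{n\eta}.$$
Since $Q(w>D)\le\Omega\eta$ and $D\le\bar{\mathcal V}$, we conclude that $\mathbb E\|\nu\|_Q^2\lesssim\bar{\mathcal V}/n$.

**Bounding $e$.** We first show that
$$\Big|\int v\Delta f\,dP\Big|\lesssim\varepsilon\bar{\mathcal B}^{1/2}\|f\|_*\qquad(f\in\mathcal H).\tag{13}$$
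If $\bar{\mathcal B}=1$, this follows from Cauchy–Schwarz and $\int v\,dP\le2$. Otherwise, use (1) to replace $v$ by $v-w$. Let $X_1=\{x:v\,p(w)\ge\lambda\}$. By (6) and the definition of $B$,
$$\int_{X_1}\frac{(v-w)^2}v\,dP\lesssim\bar{\mathcal B},\qquad\int_{X\setminus X_1}|v-w|\,dP\lesssim(\lambda\bar{\mathcal B})^{1/2}.$$
Now (13) follows from Cauchy–Schwarz on $X_1$ and from $|f|\le\|f\|_{\mathcal H}$ on its complement.

Let $e_+=\Sigma_+^{-1}\sum_{j=0}^nv_j\Delta_jK_j$. Then $e_+-e=v_0(\Delta_0-e_+(x_0))\Sigma^{-1}K_0$. Since $\chi\le(1+\kappa)h$,
$$|e_+(x_0)-e(x_0)|\lesssim h\,(\varepsilon+|e_+(x_0)|),\qquad\lambda\|e_+-e\|_{\mathcal H}^2\lesssim v_0h\,(\varepsilon+|e_+(x_0)|)^2.\tag{14}$$
Put $\Lambda=\mathbb E[v_0h]$ and $J=\mathbb E\langle e_+,\Sigma_+e_+\rangle/(n+1)$, which is finite. Exchangeability gives two expressions for $J$:
$$J=\mathbb E[v_0e_+(x_0)^2]+\frac{n\lambda}{n+1}\mathbb E\|e_+\|_{\mathcal H}^2=\mathbb E[v_0\Delta_0e_+(x_0)] .$$
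The first, with (14), gives $\mathbb E\|e\|_*^2\lesssim J+\varepsilon^2\Lambda$. In the second, replace $e_+$ by $e$ using (14), and apply (13) to $e$, which is independent of $x_0$. This gives
$$J\lesssim\varepsilon\sqrt{\bar{\mathcal B}(J+\varepsilon^2\Lambda)}+\varepsilon^2\Lambda+\varepsilon\sqrt{\Lambda J}.$$
Therefore $J\lesssim\varepsilon^2(\bar{\mathcal B}+\Lambda)$.

It remains to bound $\Lambda$. If $v_0\le2w_0$, then $v_0\le2\min(w_0,G_\lambda v_0)$. If $v_0>2w_0$, then $w_0<1$ and $v_0\le1$, so (10) gives
$$v_0h\le\min\Big\{1,\frac{v_0^2}{v_0+\lambda}\Big\}\le\min\{1,4B(w_0)\}\le4\bar{\mathcal B}.$$
Thus $\Lambda\le2\Gamma+4\bar{\mathcal B}$. By (9) and (11),
$$\mathbb E\|e\|_Q^2\lesssim\varepsilon^2G_\lambda(\bar{\mathcal B}+\bar{\mathcal V}/n).$$
This is the required bound if $G_\lambda\le2$. If $G_\lambda>2$, then $B(D)=(1-1/G_\lambda)^2\eta^2/(2\lambda)\ge\eta/4$. Hence $\bar{\mathcal V}/n\le\kappa^2\eta\le4\kappa^2\bar{\mathcal B}$, and the bound follows again. ∎

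### C.2 Reduction to Bounded Rules

Let $\lambda$ be admissible for $\psi$. Put $\kappa=2(1+\Omega)/\delta$ and $\tilde\psi(u)=\psi(\min(u,\kappa\tau))$. By (6), $nP(w>\kappa\tau)\le\delta/2$. So $\psi$ and $\tilde\psi$ give the same predictor with probability at least $1-\delta/2$.

By (8), the rule $\tilde\psi$ has the same $D$ and $\eta$ as $\psi$, and $\tilde\psi\le\kappa\psi(\tau)\le\kappa n\lambda$. Its functions $\tilde V$ and $\tilde B$ agree with $V$ and $B$ up to $\tau$. For $u>\tau$, (7) gives $\tilde V(u)\le\kappa^2V(\tau)$. Using $\theta(\tau)m(\tau)\le\lambda$, we also have
$$\tilde B(u)\le\frac{m(\tau)^2}\lambda\le2\big[(1-\theta(\tau))^2+\theta(\tau)^2\big]\frac{m(\tau)^2}\lambda\le4B(\tau)+\frac{2V(\tau)}{nG_\lambda}.$$
For the rule $\tilde\psi$, it follows that $\bar{\mathcal V}\le\kappa^2\mathcal V\le\kappa^2n\eta$ and $G_\lambda\bar{\mathcal B}\le4G_\lambda\mathcal B+2\mathcal V/n$. Proposition 8 and Markov's inequality at level $\delta/2$ give $\mathcal R_n\lesssim\Phi(\lambda)$. ∎

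## Appendix D. Lower Bounds

### D.1 Finite Problems

Choose $c_0\in(0,1/6]$ with $3c_0+(1-3c_0)^{-1/q}\le\Omega$. An *atom of type $(\pi,u)$* is a point with test mass $c_0\pi$ and training mass $c_0\pi/u$. Our problems consist of finitely many atoms and one further point. That point carries the remaining masses and has $K_x=0$ and $y=0$.

Assumption 4 holds whenever $\sum_j\pi_j/m(u_j)\le3$. Indeed, the atoms then contribute at most $3c_0$ to each of $P$, $Q$ and $\int w^{1/q}dQ$, and $w\le(1-3c_0)^{-1}$ at the further point.

We use kernels $K(x,x')=\sum_{j=1}^N\phi_j(x)\phi_j(x')$, where the $\phi_j$ have disjoint supports and $|\phi_j|\le1$. The $\phi_j$ form an orthonormal eigenbasis of $T$, with eigenvalues $\mu_j=\|\phi_j\|_Q^2$. Since $\mu/(\mu+\lambda)\le(\mu/\lambda)^s$, Assumption 2 holds if $\sum_j\mu_j^s\le1$, and in particular if $N=1$.

The coefficient of $\phi=\phi_j$ in the predictor is
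$$\hat\alpha=\frac S{Z+\lambda},\qquad S=\frac1n\sum_iv(x_i)\phi(x_i)y_i,\qquad Z=\frac1n\sum_iv(x_i)\phi(x_i)^2 .$$

**Lemma 9.** *Suppose that $\mathbb EZ\le\lambda$, that $|y|$ is a function of $x$, and that each atom in the support of $\phi$ has training mass at least $c_0/n$. Put $\xi=v(x)\phi(x)y$. There is $c_1>0$, depending only on $c_0$, such that with probability at least $c_1$,*
$$\hat\alpha^2\ge c_1\lambda^{-2}\max\{\mathbb E\xi^2/n,\ (\mathbb E\xi)^2\}.$$

*Proof.* The maximum is at most $\mathbb ES^2$. The hypotheses give $\|\xi\|_\infty^2\le n\mathbb E\xi^2/c_0\le n^2\mathbb ES^2/c_0$. Moreover,
$$\mathbb E(S-\mathbb ES)^4\le3(\operatorname{Var}S)^2+4n^{-2}\|\xi\|_\infty^2\operatorname{Var}S .$$
Hence $\mathbb ES^4\le32(1+1/c_0)(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, $S^2\ge\mathbb ES^2/2$ with probability at least $c'=1/(128(1+1/c_0))$. By Markov's inequality, $Z>2\lambda/c'$ with probability at most $c'/2$. Combining the two proves the claim. ∎

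### D.2 The Lower Bound in Theorem 3

Take $\delta_0=\min(c_1/4,1/8)$, and let $\lambda$ be admissible. It suffices to realize each term of $\Phi$ on some problem with probability greater than $\delta_0$. By (8), all atoms below have training mass at least $c_0/n$. Each problem below satisfies the two conditions of Section D.1.

**Regularization bias.** Take one atom of type $(\eta,D)$ and let $\phi$ be its indicator. On it, set $y=\alpha:=\min(M,R)(c_0\eta)^{r-1/2}$. Then $f_\rho=f_{\mathcal H}$ satisfies Assumption 1. Since $\mathbb EZ=c_0\lambda$, we have $Z\le\lambda$ with probability at least $5/6$. On that event $\alpha-\hat\alpha=\alpha\lambda/(Z+\lambda)\ge\alpha/2$, and the squared error is $\gtrsim\eta^{2r}$.

**Variance at a level $1\le u\le D$.** Take $N=\lfloor V(u)/u\rfloor\ge1$ atoms of type $(\lambda_u,u)$, with their indicators as the $\phi_j$. On them let $y=\pm M$ with equal probabilities, so that $f_\rho=f_{\mathcal H}=0$. For each $j$ we have $\mathbb EZ=c_0\lambda$ and $\mathbb E\xi^2=c_0M^2\lambda\psi(u)$.

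By Lemma 9, each atom contributes $\gtrsim\lambda_u\psi(u)/(n\lambda)=u/n$ to the squared error with probability at least $c_1$. The fraction of atoms that do so lies in $[0,1]$ and has mean at least $c_1$. It is therefore at least $c_1/2$ with probability at least $c_1/2$. On that event the squared error is $\gtrsim V(u)/n$.

**Variance at a level $D<u\le\tau$.** Take an atom of type $(\eta,D)$ with $y=0$, and an atom of type $(m(u),u)$ with symmetric outputs $\pm M$. Let $\phi=1$ on both. Then $f_\rho=f_{\mathcal H}=0$, $\mathbb EZ\le2c_0\lambda$ and $\mathbb E\xi^2=c_0M^2\psi(u)^2p(u)$. By Lemma 9 and (7), the squared error is at least $c_0\eta\hat\alpha^2\gtrsim V(u)/n$ with probability at least $c_1$.

**Misspecification bias at a level $0<u\le\tau$.** Abbreviate $m=m(u)$ and $\theta=\theta(u)$. Put
$$\omega=\frac{m^2}{\theta m+\lambda},\qquad z=\sqrt{\lambda\min(1,\omega)}\le m ,$$
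so that $B(u)=(1-\theta)^2\omega$. Take the following three atoms.

| Type | $\phi$ | $y$ |
|---|---|---|
| $(\eta,D)$ | $1$ | $0$ |
| $(m,u)$ | $z/m$ | $\varepsilon M$ |
| $(1,1)$ | $z$ | $-\varepsilon M$ |

Then $\int\phi f_\rho\,dQ=0$. So $f_{\mathcal H}=0$ and the problem lies in $\mathcal P(\varepsilon)$. Moreover,
$$\mathbb EZ=c_0(\lambda+\theta z^2/m+z^2)\le3c_0\lambda,\qquad\mathbb E\xi=c_0\varepsilon Mz(\theta-1).$$
By Lemma 9, with probability at least $c_1$ the squared error is at least
$$c_0\eta\hat\alpha^2\gtrsim\varepsilon^2G_\lambda(1-\theta)^2\min(1,\omega)\ge\tfrac14\varepsilon^2G_\lambda\min(1,B(u)).$$
The last step is clear if $\omega\le2$. If $\omega>2$, it holds because $\theta<m/2\le1/2$. Since $B$ is continuous at $0$, taking suprema over $u$ completes the proof of (3).

**Proof of (4).** The value $\lambda=1$ is admissible, because then $D=\eta=1$ and $V(u)\le u\le n$ on $[1,\tau]$. Also $\Phi(1)\le3$. For $\lambda>1$, the first problem above, built with $D=\eta=1$, gives $\mathcal R_n\gtrsim1\gtrsim\Phi(1)$.

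Now let $\lambda<1$ be inadmissible, and let $\lambda'$ be the smallest admissible value above it. By continuity, $\mathcal V/n=\eta\ge\eta^{2r}$ at $\lambda'$. Hence one of the problems with $f_{\mathcal H}=0$ has squared error $\gtrsim\Phi(\lambda')$ at $\lambda'$, with probability greater than $\delta_0$.

Multiply its kernel by $\lambda/\lambda'$. The problem stays in $\mathcal P(\varepsilon)$, and the new predictor at $\lambda$ equals the old predictor at $\lambda'$. Thus $\mathcal R_n(\psi,\lambda,\varepsilon)\gtrsim\Phi(\lambda')$, which proves (4). ∎

### D.3 Proof of Theorem 2 and of Corollary 4, Part 1

We use Assouad's lemma together with Pinsker's inequality (Tsybakov, 2009, Theorem 2.12). Consider laws indexed by $\{\pm1\}^N$, and suppose that changing one sign costs Kullback–Leibler divergence at most $1/2$. Then for any estimator, under some sign vector, the expected number of wrong signs is at least $N/4$. Consequently at least $N/8$ signs are wrong with probability at least $1/7$.

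For $0\le a\le M/2$, the two laws on $\{\pm M\}$ with means $\pm a$ have divergence at most $4a^2/M^2$.

**A hypercube.** Suppose that $\zeta\in(0,1]$, $u\ge1$ and an integer $1\le N\le\zeta^{-s}$ satisfy $n\zeta^{2r}\lesssim Nu$. Take $N$ atoms of type $(\zeta,u)$ with their indicators as the $\phi_j$. Give them outputs in $\{\pm M\}$ with means $\pm a$, where $a^2=c\,\zeta^{2r-1}/N$.

These problems are well specified and satisfy Assumption 2. They satisfy Assumption 1 for small $c$, since $\|g\|_{\mathcal H}^2=c\,c_0^{1-2r}$. Changing one sign costs divergence at most $4n\zeta a^2/(uM^2)\lesssim c$. Each atom at which $\hat f$ has the wrong sign adds at least $c_0\zeta a^2$ to the squared error. So for small $c$, some problem has squared error $\gtrsim\zeta^{2r}$ with probability at least $1/7$.

**Theorem 2.** Here we choose $c_0\le1/6$ with $c_0^q\le\sigma^2-1$. Take
$$\zeta=(\log n/n)^{1/(2r+s)},\qquad N=\lfloor\zeta^{-s}\rfloor,\qquad u=q(1-s)\log(1/\zeta).$$
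For large $n$ we have $u\ge1$ and $n\zeta^{2r}=\zeta^{-s}\log n\lesssim Nu$. The atoms have total test mass at most $c_0e^{-u/q}$, and $w\le1$ at the further point. Therefore
$$\Big(\int w^{j/q}dQ\Big)^q\le1+c_0^qe^{-u}u^j\le\sigma^2j!,$$
which implies Assumption 3. ∎

**Corollary 4, part 1.** Take $\zeta=n^{-1/(2r+A)}$ and $u=(N\zeta)^{-q}$, with $N=\lfloor\zeta^{-s}\rfloor$ if $q\le1$ and $N=1$ otherwise. Then $N\zeta=m(u)$, so Assumption 4 holds. Also $Nu\ge\frac12\zeta^{-A}=\frac12n\zeta^{2r}$. This gives the lower bound $n^{-2r/(2r+A)}$.

It remains to treat $q>1$ when the second term defining $\eta_n$ is the larger one. In that case $\varepsilon\ge\eta_n^{r-1/2}$, and
$$\pi:=\eta_n^{r+1/2}/\varepsilon=(n\varepsilon^2)^{-1/(1+q)}\le\eta_n .$$
Take an atom of type $(\eta_n,1)$ with $y=0$. Take a second atom of type $(\pi,\pi^{-q})$ with outputs in $\{\pm M\}$ of mean $\pm c\varepsilon$. Let $\phi=1$ on both. Then
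$$f_{\mathcal H}=\pm\frac{c\varepsilon\pi}{\eta_n+\pi}\phi,\qquad\|g\|_{\mathcal H}\le c\,c_0^{1/2-r},\qquad|f_\rho-f_{\mathcal H}|\le c\varepsilon .$$
Both problems lie in $\mathcal P(\varepsilon)$ for small $c$. Their divergence is at most $4n\pi^{1+q}c^2\varepsilon^2/M^2=4c^2/M^2$. If $\int\hat f\phi\,dQ$ has the wrong sign, the squared error is at least $\|f_{\mathcal H}\|_Q^2\ge c_0c^2\eta_n^{2r}/2$. Assouad's lemma with $N=1$ finishes the proof. ∎

## Appendix E. Rates for Specific Weighting Rules

**Proof of Corollary 4, part 2.** Let $\lambda=\eta_n$ and $\pi=m(U)=\min(\lambda,\lambda^{r+1/2}/\varepsilon)$. Since $U\ge\lambda^{-q}$, we have $\eta=\lambda$ and $G_\lambda=1$. The function $B$ vanishes on $[0,U]$ and is at most $\pi^2/\lambda$ beyond. Hence $\varepsilon^2\mathcal B\le\lambda^{2r}$.

The function $V$ decreases beyond $U$, and equals $u\min(\lambda^{-s},u^{-1/q}/\lambda)$ on $[1,U]$. Thus $\mathcal V\le\lambda^{-A}$ if $q\le1$, and $\mathcal V\le\pi^{1-q}/\lambda$ if $q>1$. In both cases the definition of $\eta_n$ gives $\mathcal V\le n\lambda^{2r}\le n\eta$. So $\lambda$ is admissible and (3) applies. ∎

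**Proof of Corollary 5.** Here $\lambda_u=\lambda u^{1-\gamma}$. Therefore $\lambda=\eta^{1+k}=\lambda_t^{1+k(1-s)}$ and $G_\lambda=\eta^{-k}$.

Suppose that $D\le\tau$, which holds for every admissible $\lambda$. Each piece of (7) is a power of $u$, and the first is nondecreasing. So the supremum is attained at $t$, $D$ or $\tau$, which gives
$$\frac{\mathcal V}n=\max\Big\{\frac1n\,\eta^{-\frac{(s+q(1-s))(1+k)}{1+k(1-s)}},\ \ \frac{\eta^{-q}}n,\ \ \eta^{-1-2k}\,n^{-\frac{2(1+k)}{1+q}}\Big\}.$$
The three terms decrease in $\eta$. They equal $\eta^{2r}$ at $\eta=n^{-1/(2r+q+x)}$, where $x$ is, respectively,
$$\frac{s(1-\gamma q)}{1+k(1-s)},\qquad0,\qquad\frac{(2r-1)((2\gamma-1)q-1)}{2(1+k)}.$$
The first and third values cannot both be positive. Hence $\mathcal V/n=\eta^{2r}$ exactly at $\eta=n^{-\beta}$.

If $\gamma=1$, then $\mathcal B=0$. If $\gamma<1$, then $B(1/2)\ge(2^{-\gamma}-1/2)^2/2$, so $\mathcal B\asymp1$. The last term of $\Phi$ is then of order $\varepsilon^2\eta^{-k}$, which equals $\eta^{2r}$ at $\eta=\varepsilon^{2/(2r+k)}$. By (4), these facts give the lower bound.

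For the upper bound, take $\eta=\max(n^{-\beta},\mathbf 1_{\{\gamma<1\}}\varepsilon^{2/(2r+k)})$. Then $D\le\tau$ because $1/\beta\ge1+q$. Also $\mathcal V\le n\eta^{2r}\le n\eta$, so (3) applies. ∎

**Proof of Corollary 6.** For $q\le1$, the function $V$ is nondecreasing on $[1,t]$ and nonincreasing afterwards. Hence $\mathcal V=V(t)=\lambda_t^{-A}$, and
$$\Phi(\lambda)=\lambda_D^{2r}+\lambda_t^{-A}/n .$$

Suppose that $\theta(t_1)\le L\theta(t_2)$, and take $\lambda=\eta_n\theta(t_1)$. Then $t=t_1$ and $\mathcal V=n\eta_n^{2r}$. Since $m(t_2)=\eta_n\le\lambda_{t_2}\le L\eta_n$, we have $D\le t_2$ and $\eta_n\le\eta\le L\eta_n$. So $\lambda$ is admissible and $\Phi(\lambda)\le(1+L^{2r})\eta_n^{2r}$.

Conversely, suppose that the rules attain the rate. By (4), there are admissible parameters with $\lambda_D=O(\eta_n)$ and $\eta_n=O(\lambda_t)$. Since $D=\lambda_D^{-q}$ and $t=\lambda_t^{-q(1-s)}$, this gives $t_2=O(D)$ and $t=O(t_1)$. Using $\lambda_{cu}\le c\lambda_u$ for $c\ge1$, we obtain $\lambda_{t_2}=O(\lambda_D)$ and $\lambda_t=O(\lambda_{t_1})$. Therefore $\theta(t_1)/\theta(t_2)=\lambda_{t_2}/\lambda_{t_1}=O(1)$. ∎
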